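# A Short Proof of Logarithmic Regret for Doubly Optimistic Safe Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Chen, Gangrade and Saligrama on safe linear bandits. Over a polytope with gap $\Xi$, their algorithm DOSLB has $\epsilon$-relaxed regret $O((d\log T)^2(1/\Xi+1/\epsilon))$, and plays $O((d\log T)^2/\epsilon^2)$ actions that are $\epsilon$-unsafe.

The proof rests on one observation: every action of DOSLB meets or violates at least $d$ of the *true* constraints. If these are the constraints active at the optimum, the action loses no reward. Otherwise its loss is bounded away from zero, which can happen only rarely. No perturbed linear program is analysed. The argument yields a gap that is never smaller than $\Xi$, and can be larger by an arbitrary factor. We also make explicit a tie-breaking convention implicit in the original proof, and show that the theorem fails without it.

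## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks a vector $x_t\in\mathbb R^d$ and sees a noisy value of the reward $\langle\theta^*,x_t\rangle$. Over a known polytope, optimistic play has polylogarithmic regret for a simple reason [DHK08; APS11]. The squared losses have a polylogarithmic sum, the actions are vertices, and each suboptimal vertex loses at least a fixed amount.

In a safe linear bandit, some of the constraints $\langle a^i,x\rangle\le\alpha^i$ must also be learned, as when the side-effects of a treatment are discovered during a trial. The vertices are then unknown, and the actions range over a continuum. Chen, Gangrade and Saligrama [CGS22] nevertheless obtained polylogarithmic bounds for DOSLB, which is optimistic about both reward and safety. We show that the simple reason above survives, once "vertex" is suitably replaced.

**Prior Works.** The proof in [CGS22] has three parts.

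1. A curvature argument shows that each action makes noisy versions of $d$ constraints tight.
2. An analysis of a noisy linear program treats rounds in which these are the optimal constraints.
3. Three more such analyses, one for each of three kinds of gap, treat the remaining rounds.

The later version [GCS24] develops the gaps through global sensitivity analysis, but keeps this plan, and describes its second part as "elementary, but involved". Recent work on contextual bandits follows a similar plan [BEAP26; Ben26]. See §A for details and attributions.

**Technical Novelty.** We keep the division into good and bad rounds, but record a different fact about each action. Tightness of a noisy constraint says that $\langle a^i,x_t\rangle-\alpha^i$ is small, and loses its sign. We show directly that this quantity is *nonnegative* for $d$ indices. The reason is that the true row $a^i$ lies in its own confidence set, so a constraint that is truly slack cannot stop an optimistic learner from moving.

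The first part then becomes a dimension count, and the second a two-line consequence of the optimality of $x^*$. The third is no longer needed for a logarithmic bound, since the gap can be defined directly as a smallest loss. Duality appears only in the single inequality that compares this gap with $\Xi$.

**Scope.** We prove the main theorem [CGS22, Thm. 5.17], and obtain that paper's other upper bounds (Thms. 4.1 and 5.15) along the way. The only bandit result we import is the confidence ellipsoid of [APS11], which the original proof also uses. Two details of the algorithm, a constant in its radius and its tie-breaking, are made precise in §3.

## 2 Problem Setup

Write $[a:b]=\{a,\dots,b\}$, $z_+=\max(z,0)$ and $\|x\|_V=\sqrt{\langle x,Vx\rangle}$.

**Setting** There are $M=K+U$ constraints $\langle a^i,x\rangle\le\alpha^i$. The learner knows all the levels $\alpha^i$ and the first $K$ rows. The other $U$ rows and the objective $\theta^*$, also written $a^0$, are hidden. Actions lie in a known compact convex set $\mathcal K$, on which the first $K$ constraints hold. The program
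$$\max_{x\in\mathcal K}\ \langle\theta^*,x\rangle\quad\text{s.t.}\quad\langle a^i,x\rangle\le\alpha^i\ \text{ for all } i\in[1:M]$$
is feasible and has a unique solution $x^*$.

**Play** In round $t$ the learner uses the past to choose $x_t\in\mathcal K$. It then observes $s^i_t=\langle a^i,x_t\rangle+\gamma^i_t$ for each hidden index $i\in\{0\}\cup[K+1:M]$.

**Regret** The *loss* of an action is
$$\ell(x)=\max\Big(\langle\theta^*,x^*-x\rangle,\ \max_{i\in[1:M]}(\langle a^i,x\rangle-\alpha^i)\Big).$$
It is continuous, vanishes at $x^*$, and is positive elsewhere on $\mathcal K$. The regret is $\mathrm{Regret}_T=\sum_{t\le T}\ell(x_t)$, and the $\epsilon$-relaxed regret is
$$\mathrm{Regret}^\epsilon_T=\sum_{t\le T}\max\Big(\langle\theta^*,x^*-x_t\rangle,\ \max_{i\in[1:M]}(\langle a^i,x_t\rangle-\alpha^i-\epsilon)_+\Big).$$

**Assumptions** As in [CGS22], the following hold throughout.

- **Assumption 2.1.** (Boundedness) $\|x\|\le1$ on $\mathcal K$, and $\|a^i\|\le1$ for $i\in[0:M]$.
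- **Assumption 2.2.** (Noise) Given the past and $x_t$, each $\gamma^i_t$ is centred and $1$-sub-Gaussian.

## 3 Method: Doubly Optimistic Play

### 3.1 Confidence Sets

Fix $\lambda\ge1$ and $\delta\in(0,1)$, and let
$$V_t=\lambda I_d+\sum_{\tau\le t}x_\tau x_\tau^\top,\qquad \hat a^i_t=V_t^{-1}\sum_{\tau\le t}s^i_\tau x_\tau,\qquad \sqrt{\beta_t}=\sqrt\lambda+\sqrt{2\log\frac{(U+1)\det(V_t/\lambda)^{1/2}}{\delta}}.$$
For hidden $i$, put $C^i_t=\{a:\|a-\hat a^i_{t-1}\|_{V_{t-1}}\le\sqrt{\beta_{t-1}}\}$. For $i\in[1:K]$, put $C^i_t=\{a^i\}$.

**Lemma 3.1.** ([APS11, Thm. 2], applied to each hidden vector at level $\delta/(U+1)$) The event
$$\mathcal E=\{a^i\in C^i_t\text{ for all }t\ge1\text{ and }i\in[0:M]\}$$
has probability at least $1-\delta$.

The factor $2$ before the logarithm is the one that [APS11] gives for $1$-sub-Gaussian noise, whereas [CGS22] prints $1/2$. All our upper bounds are deterministic consequences of $\mathcal E$, so they hold on that event for either radius.

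### 3.2 The DOSLB algorithm

Call $\tilde a^i\in C^i_t$ a *witness* for $x$ if $\langle\tilde a^i,x\rangle\le\alpha^i$. The permissible set $\tilde S_t$ consists of those $x\in\mathcal K$ that have a witness for every $i\in[1:M]$. DOSLB plays
$$(x_t,\tilde\theta_t)\in\operatorname*{arg\,max}_{x\in\tilde S_t,\ \theta\in C^0_t}\langle\theta,x\rangle. \tag{1}$$
If $\tilde S_t$ is empty, which cannot happen on $\mathcal E$, any action may be played.

**Ties** A *radial tie* is a segment of positive length that lies on a ray from the origin and consists of maximising actions in (1). In §5 we adopt the convention that $x_t$ is not the midpoint of a radial tie. Choosing a maximiser of largest norm ensures this. All other ties may be broken arbitrarily.

The function $x\mapsto\max_{\theta\in C^0_t}\langle\theta,x\rangle$ is positively homogeneous, so a radial tie requires the value of (1) to be exactly zero. In particular, none occurs on $\mathcal E$ if $\langle\theta^*,x^*\rangle>0$. The convention is implicit in [CGS22, Lemma C.2], which asserts that $x_t$ is always an extreme point. Proposition 5.9 shows that it cannot be dropped.

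## 4 Regret Bounds for General Convex Domains

Let $\rho_t=2\sqrt{\beta_{t-1}}\,\|x_t\|_{V_{t-1}^{-1}}$ and $D_T=d\log(1+T/(\lambda d))$, and set
$$B_T=8D_T\Big(\sqrt\lambda+\sqrt{2\log((U+1)/\delta)+D_T}\Big)^2 .$$
For fixed $\lambda$, $\delta$ and $U$, we have $B_T=O((d\log T)^2)$. The following estimate is standard, and is proved in §B.1.

**Lemma 4.1.** On $\mathcal E$, we have $\ell(x_t)\le\rho_t$ for all $t$, and $\sum_{t\le T}\rho_t^2\le B_T$ for all $T$.

By Cauchy–Schwarz, $\mathrm{Regret}_T\le\sqrt{TB_T}=\tilde O(d\sqrt T)$ on $\mathcal E$, which is [CGS22, Thm. 4.1].

## 5 Logarithmic Regret Bounds for Polytopal Domains

**Assumption 5.1.** The domain $\mathcal K$ is the polytope defined by the $K$ known constraints. The set $I^*$ of constraints active at $x^*$ has exactly $d$ elements.

In [CGS22], non-degeneracy is assumed at every feasible vertex. We need it only at $x^*$. The upper bounds of this section are proved in §B.2.

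### 5.1 Structural Behaviour of DOSLB

For $x\in\mathcal K$, let
$$N(x)=\{i\in[1:M]:\langle a^i,x\rangle\ge\alpha^i\}$$
be the set of true constraints that are not slack at $x$. Thus $N(x^*)=I^*$. Points with $|N(x)|\ge d$ take the place of vertices.

**Lemma 5.2.** On $\mathcal E$, we have $|N(x_t)|\ge d$ in every round.

**Lemma 5.3.** If $N(x)=I^*$, then $\langle\theta^*,x\rangle\ge\langle\theta^*,x^*\rangle$.

### 5.2 Gaps

Our gap is the smallest loss among the actions that Lemma 5.2 allows and Lemma 5.3 does not cover.

**Definition 5.4.** $\ \xi=\inf\{\ell(x):x\in\mathcal K,\ |N(x)|\ge d,\ N(x)\ne I^*\}$.

Following [CGS22], call a $d$-element subset of $[1:M]$ a *basic index set* (BIS). The infimum above runs over the union of the compact sets $\{x\in\mathcal K:I\subset N(x)\}$, one for each BIS $I\ne I^*$. None of them contains $x^*$, so $\xi>0$.

**The gap of [CGS22]** We recall $\Xi$ only to compare it with $\xi$. What follows collects Definitions 5.9–5.13 of that paper, with signs as in its §C.2.3.

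For disjoint $L\subset[1:M]$ and $J\subset[1:K]$, let $P(L,J)\subset\mathbb R^d$ be the set on which the constraints in $L$ hold with equality and those in $J$ hold. Suppose it is nonempty, and let $h=\sup_{x\in P(L,J)}\langle v,x\rangle$. If $h$ is finite, the optimal dual solutions are the vectors $y\in\mathbb R^{L\cup J}$ with
$$\sum_i y_ia^i=v,\qquad\sum_i y_i\alpha^i=h,\qquad y_j\ge0\ \text{ for }j\in J. \tag{2}$$
The *spread* is the infimum of $1+\sum_{i\in L,\,i>K}|y_i|$ over these $y$. Put
$$G(v,b;L,J)=(b-h)_+/\text{spread},$$
and put $G=0$ if $h=\infty$. For a BIS $I$, let $J_I=[1:K]\setminus I$.

- If $P(I,J_I)\neq\emptyset$, then $\Lambda_I=0$, and
$$\Delta_I=G(\theta^*,\langle\theta^*,x^*\rangle;I,J_I),\qquad\Gamma_I=\max_{k\notin I}G(-a^k,-\alpha^k;I,J_I\setminus\{k\}).$$
- Otherwise $\Delta_I=\Gamma_I=0$, and $\Lambda_I$ is the largest of the numbers $G(-a^k,-\alpha^k;L,J)$ and, when $k\in I$, $G(a^k,\alpha^k;L,J)$. Here $L\subset I$, $J\subset J_I$, $P(L,J)\ne\emptyset$ and $k\notin L\cup J$.

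Finally, $\Xi=\min_{I\ne I^*}\max(\Delta_I,\Gamma_I,\Lambda_I)$. One inequality handles all three kinds of gap.

**Lemma 5.5.** Let $I\ne I^*$ be a BIS, $x\in\mathcal K$ and $r\ge\ell(x)$. If
$$|\langle a^i,x\rangle-\alpha^i|\le r\,\mathbb 1\{i>K\}\quad\text{for all }i\in I, \tag{3}$$
then $r\ge\Xi$. In particular, $\xi\ge\Xi$.

**Example 5.6.** Take $\mathcal K=[0,1]$, $\theta^*=1$, and the hidden constraint $-\kappa x\le-\kappa/2$, where $0<\kappa\le1$. The points in Definition 5.4 form the interval $[0,1/2]$, so $\xi=1/2$. The BIS consisting of the hidden constraint has $\Gamma_I=\Lambda_I=0$ and $\Delta_I=\frac{1/2}{1+1/\kappa}$, so $\Xi<\kappa/2$. Hence $\xi/\Xi$ can be arbitrarily large.

### 5.3 Results

**Theorem 5.7.** With probability at least $1-\delta$, for all $T\ge1$ and all $\epsilon>0$, DOSLB satisfies
$$\mathrm{Regret}^\epsilon_T\le B_T\max\Big(\frac1\xi,\frac1{4\epsilon}\Big)\le B_T\Big(\frac1\Xi+\frac1\epsilon\Big)$$
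and
$$\sum_{t\le T}\mathbb 1\Big\{\max_i(\langle a^i,x_t\rangle-\alpha^i)>\epsilon\Big\}\le\frac{B_T}{\epsilon^2}.$$

Since $B_T=O((d\log T)^2)$, this contains [CGS22, Thm. 5.17]. Taking $\epsilon$ large also bounds the efficacy regret $\sum_{t\le T}\langle\theta^*,x^*-x_t\rangle_+$ by $B_T/\xi$.

In [CGS22], a BIS $I$ is called *noisily associated* with $x_t$ if for each $i\in I$ some $\tilde a^i\in C^i_t$ has $\langle\tilde a^i,x_t\rangle=\alpha^i$. Our proof of Theorem 5.7 does not use this notion, but [CGS22, Thm. 5.15] follows as well.

**Corollary 5.8.** On $\mathcal E$, at most $B_T/\Xi^2$ of the first $T$ actions are noisily associated with a BIS other than $I^*$.

Lastly, the tie convention is a requirement of the theorem itself, as we show in §C.

**Proposition 5.9.** Take $d=\lambda=1$, $U=0$, $\mathcal K=[0,1]$, $\theta^*=-7/8$ and $\delta=3e^{-8}$, so that $\Xi=7/8$. For every $n\ge1$, there is a noise process satisfying Assumption 2.2, and a choice of maximisers in (1), such that with probability greater than $\delta$,
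$$\mathrm{Regret}^\epsilon_{n+8}\ge\tfrac78(n/4)^{1/3}\quad\text{for all }\epsilon>0.$$

## 6 Discussion

The analysis now has the same form as that of a linear bandit over a known polytope. The squared losses have a small sum, and every action either loses no reward or has loss at least $\xi$.

The shape of the confidence sets matters little. If all ties are broken by largest norm, the proof of Lemma 5.2 ends as soon as it finds maximisers $x_t\pm u$, because one of them is longer than $x_t$. Theorem 5.7 therefore also covers the box confidence sets of [CGS22, §6.1], to which the original curvature argument does not apply. Each box contains its ellipsoid and lies within the $\sqrt d$-fold dilation of it, so $B_T$ is replaced by $dB_T$.

## A A Closer Look at Related Work

The algorithm, the regret notions, and the idea of sorting rounds by a set of $d$ constraints are due to [CGS22]. Lemma 4.1 is the usual analysis of optimism [DHK08; APS11], as extended to constraints in [CGS22]. Dividing squared losses by a gap also comes from [DHK08; APS11].

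Measuring a set of constraints by how far a program must be relaxed to make it competitive is the approach of [GCS24], and of [BEAP26; Ben26] for contextual bandits. Those papers obtain their gaps through sensitivity analysis. Definition 5.4 is a one-sided relative of these gaps that needs no sensitivity coefficient.

The closest precedent for our use of signs is [Ben26]. It shows that an optimistic policy saturating the optimal basis has no regret, and explains this by the one-sidedness of its cost estimates. There, each round solves a single linear program over policies, with entrywise one-sided estimates, so the sign is built into the method. Lemma 5.2 supplies the sign for DOSLB, whose permissible set need not be convex and whose confidence sets are two-sided. Our comparisons with [GCS24; BEAP26; Ben26] rest on the accounts of the proofs given in their main texts.

The perturbation in Lemma 5.2 adapts the textbook proof that extreme points are basic solutions [BT97, Ch. 2]. What we add is the choice of the true row as the witness for every slack constraint. Lemma 5.3 is the elementary optimality condition at a vertex, and Lemma 5.5 condenses the dual calculations of [CGS22, Lemmas C.3–C.5]. That the optimistic value is strictly convex except along lines through the origin is also noted in [BAJC26, §B.1].

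## B Proofs of Upper Bounds

### B.1 Proof Omitted from §4

**Proof of Lemma 4.1.** On $\mathcal E$, the triangle inequality and Cauchy–Schwarz give
$$|\langle a-a^i,x_t\rangle|\le\rho_t\qquad\text{for all }i\in[0:M]\text{ and }a\in C^i_t. \tag{4}$$
The pair $(x^*,\theta^*)$ is a candidate in (1), so
$$\langle\theta^*,x^*\rangle\le\langle\tilde\theta_t,x_t\rangle\le\langle\theta^*,x_t\rangle+\rho_t.$$
Applying (4) to a witness for $x_t$ gives $\langle a^i,x_t\rangle\le\alpha^i+\rho_t$. Hence $\ell(x_t)\le\rho_t$.

Let $w_t=\|x_t\|^2_{V_{t-1}^{-1}}$. Since $\lambda\ge1$, we have $w_t\le1$, and so $w_t\le2\log(1+w_t)$. Also $\det V_t=(1+w_t)\det V_{t-1}$. Therefore
$$\sum_{t\le T}w_t\le2\log\det(V_T/\lambda)\le2D_T,$$
where the last step is the AM–GM inequality with $\operatorname{tr}V_T\le\lambda d+T$. As $\beta_t$ is nondecreasing, $\sum_{t\le T}\rho_t^2\le8\beta_TD_T\le B_T$. ∎

### B.2 Proofs Omitted from §5

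#### B.2.1 Structural Properties of DOSLB

**Proof of Lemma 5.2.** Suppose that $|N(x_t)|<d$. Choose a witness $\tilde a^i$ for $x_t$ for each $i\in N(x_t)$, and a vector $u\neq0$ orthogonal to all of these. The true constraints outside $N(x_t)$ are slack at $x_t$, so after shrinking $u$ they hold on the whole segment $[x_t-u,x_t+u]$. This segment is permissible: the witnesses are $\tilde a^i$ for $i\in N(x_t)$, and the true row $a^i$ for every other $i$. (It lies in $\mathcal K$ because the witness of a known constraint is its true row.)

By (1), the linear function $\langle\tilde\theta_t,\cdot\rangle$ attains its maximum over the segment at the midpoint, and so is constant on it. Thus $(z,\tilde\theta_t)$ solves (1) for every $z$ in the segment. In particular, $\tilde\theta_t$ maximises $\langle\cdot,z\rangle$ over the ellipsoid $C^0_t$. This forces each such $z$ to be a nonnegative multiple of the normal vector $V_{t-1}(\tilde\theta_t-\hat a^0_{t-1})$. So the segment is a radial tie with midpoint $x_t$, which is excluded. ∎

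**Proof of Lemma 5.3.** For small $s>0$, the point $x^*+s(x^*-x)$ is feasible: the constraints in $I^*$ have $\langle a^i,x^*-x\rangle\le0$, and the others are slack at $x^*$. Optimality of $x^*$ gives $\langle\theta^*,x^*-x\rangle\le0$. ∎

#### B.2.2 Instance-Dependent Logarithmic Bounds

**Proof of Theorem 5.7.** Work on $\mathcal E$, and write $\ell_t=\ell(x_t)$. If $N(x_t)=I^*$, then $\langle\theta^*,x^*-x_t\rangle\le0$ by Lemma 5.3. Otherwise $\ell_t\ge\xi$, by Lemma 5.2 and Definition 5.4. In either case,
$$\langle\theta^*,x^*-x_t\rangle\le\ell_t^2/\xi .$$
Further, for every $i$,
$$(\langle a^i,x_t\rangle-\alpha^i-\epsilon)_+\le(\ell_t-\epsilon)_+\le\ell_t^2/(4\epsilon).$$
Lemma 4.1 gives $\sum_{t\le T}\ell_t^2\le B_T$, so summing proves the first regret bound. The second follows from $\xi\ge\Xi$ (Lemma 5.5). Finally, a round with violation above $\epsilon$ has $\ell_t^2>\epsilon^2$, so there are at most $B_T/\epsilon^2$ such rounds. ∎

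**Proof of Corollary 5.8.** If a BIS $I\ne I^*$ is noisily associated with $x_t$, then (3) holds with $x=x_t$ and $r=\rho_t$. For hidden rows this is (4), and for known rows it holds because $C^i_t=\{a^i\}$. Since $\rho_t\ge\ell(x_t)$, Lemma 5.5 gives $\rho_t\ge\Xi$. Now use $\sum_{t\le T}\rho_t^2\le B_T$. ∎

#### B.2.3 Comparison of the Gaps

**Proof of Lemma 5.5.** Consider any positive term $G(v,b;L,J)$ in the definition of $\Delta_I$, $\Gamma_I$ or $\Lambda_I$. It has $L\subset I$ and $J\subset[1:K]$. It also has $b-r\le\langle v,x\rangle$: this follows from $\ell(x)\le r$ when $v$ is $\theta^*$ or $-a^k$, and from (3) when $v=a^k$ with $k\in I$. For any $y$ satisfying (2),
$$b-r\le\langle v,x\rangle=h+\sum_{i\in L\cup J}y_i(\langle a^i,x\rangle-\alpha^i)\le h+r\sum_{i\in L,\,i>K}|y_i|.$$
Here the terms with $i\in J$ are nonpositive because $x\in\mathcal K$, and the terms with $i\in L$ are bounded by (3). Rearranging and taking the infimum over $y$ gives $r\ge G(v,b;L,J)$. Hence $r\ge\max(\Delta_I,\Gamma_I,\Lambda_I)\ge\Xi$.

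For $x$ as in Definition 5.4, the set $N(x)$ contains a BIS $I\ne I^*$. For $i\in I$, the quantity $\langle a^i,x\rangle-\alpha^i$ lies in $[0,\ell(x)]$, and is zero if $i\le K$. So (3) holds with $r=\ell(x)$, and $\xi\ge\Xi$. ∎

## C A Lower Bound under Unrestricted Tie-Breaking

This section is not used in the upper bounds.

**Proof of Proposition 5.9.** Let $Z_t=\sum_{\tau\le t}x_\tau s^0_\tau$. For $v\ge1$, put $q(v)=\sqrt{16+\log(v/9)}$ and $g(v)=\sqrt v\,(1+q(v))$. The optimistic value of $x$ in round $t+1$ is $x\,(Z_t+g(V_t))/V_t$. Differentiation gives
$$g'(v)=\frac{1+q+q^{-1}}{2\sqrt v},\qquad g''(v)=-\frac{1+q+q^{-3}}{4v^{3/2}}.$$
So $g$ is concave, $g(9)=15$, $g'(9)=7/8$, and $|g''|\le1$ on $[9,10]$.

*Reaching a tie.* Let the first eight noises be independent uniform signs. With probability $2^{-8}$, all equal $-1$. Concavity and $g(1)>0$ give $g(t+1)>15t/8$ for $0\le t<8$. By induction, the learner then plays $1$ in each of these rounds, with $V_t=t+1$ and $Z_t=-15t/8$. Thus $Z_8+g(V_8)=0$, and all of $[0,1]$ is tied in round $9$.

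*Maintaining the tie.* In the next $n$ rounds, play $z=(4n^2)^{-1/3}$ for as long as the tie lasts. It survives round $t$ exactly when the noise equals
$$m_t=\frac1z\int_{V_{t-1}}^{V_{t-1}+z^2}\big(g'(9)-g'(v)\big)\,dv .$$
In these integrals $9\le v\le9+nz^2\le10$, so $0\le m_t\le nz^3=1/(4n)$. Let the noise equal $m_t$ with probability $1/(1+m_t)$, and $-1$ otherwise. It is centred and lies in $[-1,1]$, so it is $1$-sub-Gaussian by Hoeffding's lemma. In all remaining cases, let the noise be zero.

The tie survives all $n$ rounds with conditional probability at least $3/4$. Hence, with probability at least $\frac34\cdot2^{-8}>\delta$, the relaxed regret is at least $\frac78nz=\frac78(n/4)^{1/3}$. ∎

The same construction works for the smaller radius printed in [CGS22], with $g(v)=\sqrt v\,(1+q(v)/2)$, $\theta^*=-25/48$ and initial noises $\pm29/48$. It again gives regret of order $n^{1/3}$.
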